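# Collective collapse of desynchronized phase oscillators receiving common random impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled oscillators driven by strong common impulses desynchronize when the Lyapunov exponent is positive, yet any two of them often pass close to each other. We prove that these encounters are collective. We work with the phase-reduced random map, assuming a real-analytic, nonmonotonic phase map without rotational symmetry, Poisson impulses at any rate that gives a positive Lyapunov exponent, and weak or no independent noise. In the stationary state, if two oscillators are within a small distance $r$, well above the noise level, then each other oscillator is within $O(r)$ of them with probability close to one. The rescaled population has a limiting random shape. The probability that $N$ oscillators lie within distance $r$ is asymptotic to $C_Nr^\alpha$, where $\alpha\in(0,1)$ is independent of $N$ and $C_N$ decays at most polynomially. Without independent noise, the moments of the local mass have the bifractal exponents $\min(q,\alpha)$.

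## I. Introduction

A shared fluctuating input can bring uncoupled oscillators into step or drive them apart. Synchronization is seen in the reliable firing of neurons [1], and desynchronization in electrochemical oscillators, circadian cells and electrical circuits [2–4]. For impulsive input, both effects can be read from the phase response curve (PRC) $G$. When impulses are rare, the Lyapunov exponent per impulse is $\Lambda=\int_0^1\log|1+G'(\phi)|\,d\phi$, and its sign determines the local stability of synchrony [4,5].

Arai and Nakao [6] went beyond local stability by computing the stationary distribution of the phase difference from an averaged Frobenius–Perron equation. They found a power-law peak at zero even for $\Lambda>0$. They also remarked, in a footnote, that two oscillators suffice to understand $N$, since there is no coupling.

Absence of coupling does not by itself justify this remark, because the common input correlates all the oscillators. A peak in the pair distribution could come from many small groups that meet briefly, from one cluster surrounded by incoherent oscillators, or from a collapse of the whole population. These are very different outcomes for a stimulus intended to destroy synchrony.

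Earlier work does not distinguish between them. The power law for a pair was derived heuristically in Refs. [7,8]. Rigorous pair estimates are known for stochastic flows [9] and, when the exponent is below $1/2$, for random circle endomorphisms without critical points [10]. For many particles, Yu, Ott and Chen [11] modeled the intermittent size of a cloud near the onset of chaos. Bec, Gawędzki and Horvai [12] predicted by a scaling argument that the exponents of mass moments saturate in compressible flows, through events that concentrate a mass of order one. Folds, which make trajectories cross, obstruct arguments of this type [13], and a chaotic PRC of type 0 or 1 always has folds.

In this paper we prove, for the phase-reduced model with $\Lambda>0$ under assumptions (A1)–(A3) below, that the peak comes from collapses of the whole population. We use no averaging approximation and do not assume proximity to the transition. The mechanism is that conditioning one pair to approach changes the statistics of the impulses so that they become synchronizing, and every other oscillator receives those same impulses.

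## II. Theory

### A. Random map for the population

Let $\mathbb T=\mathbb R/\mathbb Z$, and represent phase differences in $[-1/2,1/2)$. Write $g(\phi)=\phi+G(\phi)$. The phases obey

$$x_j^{(n+1)}=g\big(x_j^{(n)}+\theta_n\big)+\epsilon\zeta_j^{(n)},\qquad j=1,2,\dots \tag{1}$$

The common rotations $\theta_n$ have density $w$, the $\zeta_j^{(n)}$ are standard Gaussian variables, all are independent, and $0\le\epsilon\le1$. This is the random map of Ref. [6] with fixed impulse strength and fixed noise variance, as in the computations there. Moving the rotation in front of the impulse changes no phase difference.

Along a noiseless trajectory put $y_n=x^{(n)}+\theta_n$ and $D_n=\prod_{k<n}g'(y_k)$. We assume throughout:

- **(A1)** $g:\mathbb T\to\mathbb T$ is real analytic, and $g'$ changes sign and has least period $1$.
- **(A2)** $w$ has bounded variation and $0<w_-\le w\le w_+$.
- **(A3)** $\Lambda=\lim_n n^{-1}E\log|D_n|>0$.

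Poisson impulses with mean interval $\tau_P$, acting on oscillators of frequency $\omega$, give $w(\theta)\propto e^{-\theta/\omega\tau_P}$ on $[0,1)$. Thus (A2) holds at every rate.

For degree 0 or 1, the sign change follows from (A3). In degree 0, $g'$ has mean zero. A monotone map of degree 1 has $\int|D_n|\,dx=1$, so $\Lambda\le0$ by Jensen's inequality. A degree-one map whose PRC has least period $1/k$ is covered by using $k\phi$ as the phase.

Let $M$ be the largest order of a zero of $g'$. For $s<1/M$ define

$$\mathcal T_su(x)=\int w(y-x)\,|g'(y)|^{-s}\,u(g(y))\,dy .$$

For $u\ge0$ we have $\max\mathcal T_su\le(w_+/w_-)\min\mathcal T_su$. Birkhoff's theorem [14] therefore gives a simple dominant eigenvalue $\chi(s)$, analytic in $s$, with a continuous eigenfunction $h_s>0$.

Since $E|D_n|^{-s}\asymp\chi(s)^n$, the function $\log\chi$ is convex, with $\chi(0)=1$ and $\chi'(0)=-\Lambda$. Moreover,

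$$w_-\int|g'|^{-s}\le\chi(s)\le w_+\int|g'|^{-s}, \tag{2}$$

so $\chi(s)\to\infty$ as $s\uparrow1/M$. Hence there is a unique $\alpha\in(0,1/M)$ with

$$\chi(\alpha)=1,$$

and $\chi<1$ on $(0,\alpha)$.

We define the stationary state by the usual construction of sample measures [15]. Start the oscillators independently at time $-n$ from the stationary one-oscillator density $\rho_0$, which is unique by Doeblin's condition. Given the rotations, the phases at time $0$ are independent with a common density $\rho_n$. Proposition 1 below shows that $\rho_n$ converges to a random probability density $\rho$.

In the *stationary state*, $x_1,x_2,\dots$ are independent samples from $\rho$. For $\epsilon>0$ this is the only stationary law of (1), again by Doeblin's condition. For $\epsilon=0$ it is the zero-noise limit, by Proposition 1.

### B. Main results

Put

$$\xi_j=x_j-x_1,\qquad \ell=|\xi_2|,\qquad Y_j=\xi_j/\xi_2,\qquad \operatorname{diam}_N=\max_{i,j\le N}|x_i-x_j| .$$

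Thus $Y_j$ is the position of oscillator $j$ on a scale that puts oscillators 1 and 2 at $0$ and $1$. All three theorems assume (A1)–(A3) and concern the stationary state.

**Theorem 1 (collective collapse).** *There are $c,C,\beta>0$, depending only on $g$ and $w$, such that for $0<r\le1/2$, $r\ge C\epsilon$ and $K\ge1$,*

$$cr^\alpha\le P(\ell\le r)\le Cr^\alpha, \tag{3}$$

$$P\big(|Y_3|>K\ \big|\ \ell\le r\big)\le C\big[K^{-\beta}+(\epsilon/r)^\beta\big]. \tag{4}$$

*The upper bound in (3) holds for every $r>0$. If $N\ge2$ and also $r\ge CN^{2/\beta}\epsilon$, then*

$$cN^{-\alpha/\beta}r^\alpha\le P(\operatorname{diam}_N\le r)\le Cr^\alpha. \tag{5}$$

**Theorem 2 (limiting shape).** *Let $r\to0$ and $\epsilon/r\to0$, allowing $\epsilon=0$. Then $P(\ell\le r)\sim C_2r^\alpha$ with $C_2>0$. Conditionally on $\ell\le r$, in finite-dimensional distributions,*

$$(\ell/r,\,Y_3,\,Y_4,\dots)\ \Longrightarrow\ (X,\,Y_3^*,\,Y_4^*,\dots).$$

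*Here $P(X\le s)=s^\alpha$ on $[0,1]$, and $X$ is independent of $(Y_j^*)$. The $Y_j^*$ are conditionally independent samples from a random atomless probability measure on $\mathbb R$. For every fixed $N$,*

$$P(\operatorname{diam}_N\le r)\sim C_Nr^\alpha,\qquad C_N=C_2\,E\big[\operatorname{diam}\{0,1,Y_3^*,\dots,Y_N^*\}^{-\alpha}\big]\ge cN^{-\alpha/\beta}.$$

The limiting measure has total mass one, so no fraction of the population stays outside the cluster. The last theorem expresses this through $m_r=\int_{|x-x_1|\le r}\rho(x)\,dx$, the fraction of an infinite population lying near a sampled oscillator.

**Theorem 3 (mass distribution).** *Let $\epsilon=0$.*

*(a) For fixed $\vartheta\in(0,1)$, and all $0<r\le1/2$ and $K\ge1$,*

$$P(m_r\ge\vartheta)\asymp r^\alpha,\qquad E[\,1-m_{Kr}\mid m_r\ge\vartheta\,]\le C_\vartheta K^{-\beta}.$$

*(b) For $q>0$, $E\int\rho^{1+q}$ is finite if and only if $q<\alpha$, and*

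$$\lim_{r\to0}\frac{\log E\,m_r^q}{\log r}=\min(q,\alpha).$$

In the proofs, constants may change from line to line but never depend on $\epsilon$, $r$ or $K$.

### C. Geometry of the phase map

An impulse received at phase $y$ changes a difference $\xi$ into $\Delta(y,\xi)=g(y+\xi)-g(y)$. Let $\mathcal V$ be the set of critical values of $g$, and let $B_0=g^{-1}(\mathcal V)$. Both sets are finite.

**Lemma 1.**

*(a) There is $\delta_0>0$ such that, for $0\le s<1/M$, the integral $\int|\Delta(y,\xi)/\xi|^{-s}dy$ is bounded on $0<|\xi|\le\delta_0$.*

*(b) The set $\{\tilde y:|g(\tilde y)-g(y)|\le r\}$ consists of at most $C$ arcs, each of length at most $Cr\operatorname{dist}(y,B_0)^{-M}$. If $g(\tilde y)=g(y)$, then $|g'(\tilde y)|\ge c\operatorname{dist}(y,B_0)^M$.*

*(c) For each $\delta'>0$ there are $n_0$ and $p>0$ with the following property. From any initial $\xi$, a set of sequences $(y_0,\dots,y_{n_0-1})$ of measure at least $p$ brings the recursion $\xi\mapsto\Delta(y_n,\xi)$ into $\{|\xi|<\delta'\}$ at some time $n\le n_0$, even if errors of size at most $p$ are added at each step.*

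*Proof.* (a) As $\xi\to0$, $\Delta(\cdot,\xi)/\xi\to g'$ in $C^M$. So the circle is covered by finitely many arcs on each of which a derivative of $\Delta/\xi$ of order at most $M$ is bounded away from zero, uniformly in small $\xi$. Van der Corput's sublevel estimate gives $|\{y:|\Delta/\xi|\le u\}|\le Cu^{1/M}$.

(b) The local form of $g$ at its critical points gives

$$|g'(\tilde y)|\ge c\operatorname{dist}(g(\tilde y),\mathcal V)^{M/(M+1)},\qquad \operatorname{dist}(g(y),\mathcal V)\ge c\operatorname{dist}(y,B_0)^{M+1}.$$

The integral of $\operatorname{dist}(\cdot,\mathcal V)^{-M/(M+1)}$ over an arc of radius $r$ about $v$ is at most $Cr\operatorname{dist}(v,\mathcal V)^{-M/(M+1)}$. Apply these bounds on each monotone branch.

(c) We claim that a nonempty closed set $F$ invariant under all the maps $\Delta(y,\cdot)$ contains $0$. Suppose not, and let $k$ be the degree of $g$. For $\xi\ne0$, the lift of $\Delta(\cdot,\xi)$ is nonconstant by (A1) and has mean $k\xi$. Hence $F$ contains a neighborhood of $k\xi$ for every $\xi\in F$.

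For $k=0$ this is a contradiction. For $k=\pm1$, taking the point of $F$ nearest to $0$ gives a contradiction. For $|k|\ge2$, $F$ contains an arc and is invariant under multiplication by $k$, so $F=\mathbb T$.

Apply the claim to the closure of the set reachable from $\xi$. Continuity and compactness then give uniform $n_0$ and $p$. ∎

The wrapped density of $\epsilon(\zeta_2-\zeta_1)$ at $u$ is at most $C/\max(|u|,\epsilon)$. Consequently, for $v\in\mathbb T$ and $0\le s<1$,

$$E\,|v+\epsilon(\zeta_2-\zeta_1)|^{-s}\le C_s\max(|v|,\epsilon)^{-s}. \tag{6}$$

### D. The stationary state

The following moment recursion is analogous to that for multiplicative cascades [16]. The random rotation takes the place of independence between branches.

**Proposition 1.** *For $0<q<\alpha$, $\rho_n\to\rho$ in $L^{1+q}(P\otimes dx)$, and $E\int\rho^{1+q}\le C_q$ for all $\epsilon\in[0,1]$. As $\epsilon\to0$, the stationary law of $(x_1,\dots,x_N)$ converges weakly to that for $\epsilon=0$.*

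*Proof.* Let $\mathcal Lf(v)=\sum_{g(y)=v}f(y)/|g'(y)|$ and $J(f)=\int h_qf^{1+q}$. For a probability density $f$, put $f_\theta=f(\cdot-\theta)$. Then

$$J(\mathcal Lf_\theta)=\int h_q(g(y))\,f_\theta(y)\,\big[\mathcal Lf_\theta(g(y))\big]^q\,dy .$$

Use $(\sum a_i)^q\le\sum a_i^q$, separate the preimage $y$ from the others, and average over $\theta$. This gives

$$EJ(\mathcal Lf_\theta)\le\chi(q)J(f)+C\int Q\,d\sigma,$$

where

$$Q(\xi)=\int f(x)f(x+\xi)^qdx,\qquad \sigma(I)=\int\sum_{\substack{\tilde y\ne y\\ g(\tilde y)=g(y)}}|g'(\tilde y)|^{-q}\,\mathbf 1_I(\tilde y-y)\,dy .$$

The measure $\sigma$ is finite by Lemma 1(b), since $qM<1$. Off $B_0$, each branch $\tilde y-y$ is analytic in $y$ and nonconstant by (A1), so $\sigma$ has a density.

We have $\int Q\le1$ and $\sup Q\le CJ(f)$. Split the density of $\sigma$ into a bounded part and a part of small integral. For every $\gamma>0$ this gives $\int Q\,d\sigma\le C_\gamma+\gamma J(f)$.

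By Jensen's inequality and continuity of $h_q$, convolution with the noise multiplies $J$ by at most $1+o(1)$ as $\epsilon\to0$. Since $\chi(q)<1$, for small $\epsilon$ we obtain

$$EJ(\rho_{n+1})\le\lambda EJ(\rho_n)+C,\qquad\lambda<1 .$$

The initial density is bounded by $w_+\mathcal L1$ convolved with the noise, so $J(\rho_0)\le C$ by Lemma 1(b). For $\epsilon$ bounded away from zero, all the densities are uniformly bounded. Thus $\rho_n$ is a martingale bounded in $L^{1+q}$, which proves the first assertion.

For any arc $I$, Hölder's inequality now gives

$$P(\xi_2\in I)\le E\int\rho(x)\Big(\int_{x+I}\rho\Big)^qdx\le C_q|I|^q. \tag{7}$$

Next we show that the noiseless pair chain has only one stationary law with no mass on $\{\xi=0\}$. In the variables $(y,\xi)$, such a law $\pi$ dominates $w_-\,dy\otimes\pi_\xi$, where $\pi_\xi$ is its second marginal. By Lemma 1(c), the support of $\pi_\xi$ contains $0$.

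For small $\xi\ne0$, the Lipschitz function $\Delta(\cdot,\xi)$ takes both signs. So $\pi_\xi$ charges every set of positive length in some neighborhood of $0$, and two such laws $\pi$ cannot be mutually singular. If two of them differed, the normalized positive and negative parts of their difference would be mutually singular laws of this kind. Uniqueness follows.

Finally, construct the measures $\mu_\epsilon=\rho\,dx$ for all $\epsilon$ from the same rotations. The law $E[\mu_\epsilon\otimes\mu_{\tilde\epsilon}]$ is stationary for a pair with noise levels $\epsilon,\tilde\epsilon$, and it obeys (7). By uniqueness it converges to $E[\mu_0\otimes\mu_0]$ as $\epsilon,\tilde\epsilon\to0$. Hence $E|\mu_\epsilon(\varphi)-\mu_0(\varphi)|^2\to0$ for continuous $\varphi$, which gives the second assertion. ∎

Folds can bring two distant oscillators together in one step. The next lemma shows that this is too rare to account for the peak. We write $\ell_n$ for $\ell$ at time $n$.

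**Lemma 2.** *For each $\delta>0$ there are $\eta_\delta>0$ and $C_\delta$ such that, in the stationary state and for all $\epsilon\in[0,1]$,*

$$E\big[\ell_1^{-\alpha-\eta_\delta};\ \ell_0\ge\delta\big]\le C_\delta .$$

*Proof.* Consider the analytic set $\Sigma=\{\xi\ne0,\ \Delta=0,\ \partial_y\Delta=0\}$. Along an analytic arc in $\Sigma$ we have $g'(y+\xi)\,d\xi=0$. If $\xi$ is constant and $y$ varies, then $g'$ has period $\xi$, contrary to (A1). If $\xi$ varies, then $g'(y+\xi)=g'(y)=0$ along the arc, which makes the arc constant. By the curve selection lemma, $\Sigma$ is discrete.

The Łojasiewicz inequality says that, on a compact set, the modulus of an analytic function is bounded below by a multiple of a power of the distance to its zero set [17]. Applied to $\sin^2\pi\Delta+(\partial_y\Delta)^2$, it gives a finite set $B$ and an exponent $L$ such that

$$|\Delta|+|\partial_y\Delta|\ge c\operatorname{dist}(y,B)^L\qquad(|\xi|\ge\delta).$$

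Given the current state, $y$ has density at most $w_+$. We bound $P(|\xi_2|\ge\delta,\ |\Delta(y,\xi_2)|\le r)$ for small $r$, setting $u=r^{(1-\alpha)/4L}$.

On the part where $\operatorname{dist}(y,B)\ge u$, we have $|\partial_y\Delta|\ge\gamma:=cu^L/2$. For fixed $\xi$, divide the circle into $O(1/\gamma)$ arcs on which $\partial_y\Delta$ varies by less than $\gamma/2$. Each contributes length $O(r/\gamma)$. The total is $O(r/\gamma^2)=O(r^{(1+\alpha)/2})$.

On the other part, fix $y$ and use Lemma 1(b) and (7). The contribution is at most

$$C\int_{\operatorname{dist}(y,B)<u}r^q\operatorname{dist}(y,B_0)^{-qM}dy\le Cr^qu^{1-qM}.$$

For $q$ close to $\alpha$, both powers of $r$ exceed $\alpha$. Integrating this tail bound and applying (6) proves the lemma. ∎

### E. Dynamics conditioned on the approach of a pair

By (A2) and Hölder's inequality, the map $x\mapsto w(\cdot-x)|g'|^{-\alpha}$ is Hölder continuous into $L^1$. Fix a Hölder exponent $\eta\in(0,\alpha)$ with $\alpha+2\eta<1/M$. Then $h_s$ is $\eta$-Hölder for $0\le s\le\alpha$.

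Use the state $z=(x,\xi_2,\dots,\xi_N)$, where $x=x_1$, and mark values after one step by $+$:

$$y=x+\theta,\qquad x^+=g(y)+\epsilon\zeta_1,\qquad \xi_j^+=\Delta(y,\xi_j)+\epsilon(\zeta_j-\zeta_1).$$

Put $A=\xi_2^+/\xi_2$, $e=\ell+\epsilon/\ell$ and $Z=1+\sum_{j\le N}|\zeta_j|$. Taylor's formula gives

$$|\xi_j^+-g'(y)\xi_j|\le C(\xi_j^2+\epsilon Z). \tag{8}$$

This remains true when reduction modulo 1 occurs, since the right side is then bounded below. In particular, $|A-g'(y)|\le CeZ$. Since $Y_j^+-Y_j=(\xi_j^+-Y_j\xi_2^+)/\xi_2^+$, we also get

$$|Y_j^+-Y_j|\le(1+|Y_j|)\,b,\qquad |g'(y)/A-1|\le b,\qquad b=\frac{CZ}{|A|}\Big(e+\max_j|\xi_j|\Big). \tag{9}$$

For $0<\ell\le\delta_0$, Lemma 1(a) and (6) give

$$E_z|A|^{-s}\le C_s\qquad(0\le s<1/M). \tag{10}$$

Combine this with Hölder's inequality and the bound $|u^{-s}-v^{-s}|\le|u-v|^\eta\min(u,v)^{-s-\eta}$. When also $e\le1$, for $s,t\in\{\alpha-\eta,\alpha\}$ we obtain

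$$E_z\Big||A|^{-s}h_t(x^+)-|g'(y)|^{-s}h_t(g(y))\Big|\le Ce^\eta. \tag{11}$$

For the rest of this subsection take $N=3$ and $\epsilon>0$. For a small $\delta$ to be chosen, define

$$S=\{\epsilon/\delta<\ell<\delta\},\qquad H(z)=h_\alpha(x)\,\ell^{-\alpha}.$$

In $S$ we have $e\le2\delta$, and (11) gives

$$\kappa(z):=E_zH(z^+)/H(z)=1+O(e^\eta).$$

We make a Cramér-type change of measure. Under $\hat P$, each step from $z\in S$ is reweighted by $H(z^+)/[\kappa(z)H(z)]$, a factor comparable to $|A|^{-\alpha}$. Let $T\ge0$ be the first time outside $S$, and let $W_n=\prod_{k<n}\kappa(z_k)$. For paths up to time $n\le T$,

$$dP_z=\frac{W_nH(z)}{H(z_n)}\,d\hat P_z. \tag{12}$$

Set

$$W^*=\max_{n\le T}W_n,\qquad \bar Y=\max_{n\le T}|Y_3(z_n)|,\qquad \mathcal N_r=\sum_{n\le T}(\ell_n/r)^\alpha\,\mathbf 1_{\ell_n\le r}.$$

**Lemma 3.** *Fix $\delta$ small enough, and then $\beta\in(0,\eta/2]$ small enough. For all $\epsilon>0$, $r>0$ and $z$ with $\ell>0$:*

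*(a) $\hat E_z\mathcal N_r\le C\min\{1,(\ell/r)^\eta\}$ and $\hat E_z\mathcal N_r^4\le C$;*

*(b) $\hat E_z(W^*)^4\le2$ and $\hat P_z(\min_{n\le T}W_n<1/2)\le1/8$;*

*(c) $\hat E_z(1+\bar Y)^{2\beta}\le2(1+|Y_3|)^{2\beta}$.*

Part (c) is the main point. However far the pair contracts, the third oscillator contracts with it, up to a tight random factor.

*Proof.* We use Khasminskii's lemma [18] in the following form. Suppose $u_n\ge0$ is determined by the first $n+1$ steps. If the conditional mean of $\sum_{k\ge n}u_k$, given the first $n$ steps, is always at most $1/2$, then $\hat E\prod(1+u_n)\le2$. To see this, expand the product and condition successively: the terms of degree $m$ contribute at most $2^{-m}$.

(a) Let $V_j=|\xi_j|^\eta h_{\alpha-\eta}(x)/h_\alpha(x)$, and fix $\lambda\in(\chi(\alpha-\eta),1)$. By (11), $\hat E_zV_2^+\le\lambda V_2$ in $S$ when $\delta$ is small. Hence $T<\infty$ almost surely, and

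$$\hat E_z\sum_{n\le T}\ell_n^\eta\le C\ell^\eta, \tag{13}$$

with $C$ independent of $\delta$. Applying (13) at time $0$, or at the first time when $\ell_n\le r$, gives the two bounds on the mean. The summands of $\mathcal N_r$ are at most one, so Khasminskii's lemma gives a bounded exponential moment.

(b) By (a), the expected time spent in any shell $\{s<\ell\le2s\}$ is bounded, independently of $\delta$. Summing over dyadic shells in $S$ gives

$$\hat E_z\sum_{n<T}e(z_n)^\eta\le C\delta^\eta. \tag{14}$$

Since $|\kappa-1|\le Ce^\eta$, the assertions follow for small $\delta$ from Khasminskii's lemma and Markov's inequality.

(c) By (8) and (11), in $S$,

$$\hat E_zV_3^+\le\big(\chi(\alpha-\eta)+Ce^\eta+C|\xi_3|^\eta\big)V_3+C\epsilon^\eta .$$

Since $\epsilon\le\ell$ in $S$, there is $\delta_1>0$, independent of small $\delta$, such that

$$\hat E_zV_3^+\le\lambda V_3+C\ell^\eta+C\,\mathbf 1_{|\xi_3|>\delta_1}. \tag{15}$$

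Suppose $|\xi_3|\le\delta_2<\delta_1$ initially. By optional stopping and (13), the probability that $|\xi_3|$ exceeds $\delta_1$ before $T$ is at most $C(\delta_2^\eta+\delta^\eta)/\delta_1^\eta$. Choose $\delta_2$ and $\delta$ so that this is at most $1/2$.

When all $|\zeta_j|\le1$, the multiplier $|A|$ is bounded. The tilted law of $(y,\zeta)$ on this event therefore dominates a fixed multiple of Lebesgue measure times Gaussian measure. Also, $\epsilon<\delta^2$ whenever $S$ is nonempty. After decreasing $\delta$, Lemma 1(c) shows that from any state, with probability bounded below, within $n_0$ steps the chain either leaves $S$ or reaches $|\xi_3|\le\delta_2$.

By repeated trials, the number of visits to $\{|\xi_3|>\delta_1\}$ before $T$ has bounded mean. Summing (15) now gives $\hat E_z\sum_{n<T}|\xi_3(z_n)|^\eta\le C$.

Let $b_n$ be the quantity $b$ of (9) at step $n$. By (10), $\hat E_zb^\eta\le C(e^\eta+|\xi_3|^\eta)$ in $S$. With (14), it follows that $\hat E_z\sum_{n<T}b_n^\eta\le C$ for every $z$.

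For $2\beta\le\eta$, convexity in the exponent gives $(1+b)^{2\beta}-1\le(2\beta/\eta)b^\eta$. For small $\beta$, Khasminskii's lemma therefore yields $\hat E_z\prod_{n<T}(1+b_n)^{2\beta}\le2$. Finally, (9) gives $1+\bar Y\le(1+|Y_3|)\prod_{n<T}(1+b_n)$. ∎

### F. Excursions and the proof of Theorem 1

Let $S_+=\{\ell\ge\delta\}$ and $S_-=\{\ell\le\epsilon/\delta\}$. Fix $\delta$ as in Lemma 3, small enough that $P(S_+)\ge1/2$ by (7), and take $\beta\le\eta_\delta$.

It suffices to treat small $\epsilon>0$. The case $\epsilon=0$ follows from Proposition 1, since the limiting law has a density. For $\epsilon$ bounded below, the upper bound in (3) is immediate, and the other statements are vacuous when $C$ is large.

Because of the noise, each step lands in $S_+$ with probability bounded below, for fixed $\epsilon$. We can therefore decompose the stationary path at its last earlier visit to $S_+\cup S_-$. Using (12), for $\Phi\ge0$ we get

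$$E\Phi=\int(\nu_++\nu_-)(dz)\ \hat E_z\sum_{n\le T}\frac{W_n\Phi(z_n)}{H(z_n)},\qquad \nu_\pm(dz)=H(z)\,P(z_0\in S_\pm,\ z_1\in dz). \tag{16}$$

Lemma 2 and (6) give

$$\int\ell^{-\beta}d\nu_+\le C,\qquad \int\ell^t\,d\nu_-\le C\epsilon^{t-\alpha}P(S_-)\quad(0\le t<\alpha). \tag{17}$$

*The mass at the noise level.* By (12) and Lemma 3(b),

$$P_z(z_T\in S_-)\le CH(z)\epsilon^\alpha .$$

This is at most $1/2$ when $\ell\ge L\epsilon$, for a large fixed $L$. From $S_-$, the noise produces $\ell^+\ge L\epsilon$ with probability bounded below. So (16) with $\Phi=\mathbf 1_{S_-}$ gives $P(S_-)\le C\epsilon^\alpha+(1-c)P(S_-)$. Hence $P(S_-)\le C\epsilon^\alpha$.

*Upper bounds.* For $\Phi=\mathbf 1_{\ell\le r}$, the sum in (16) is at most $Cr^\alpha W^*\mathcal N_r$. By Lemma 3,

$$\hat E_z[W^*\mathcal N_r]\le\big(\hat E_z[(W^*)^2\mathcal N_r]\big)^{1/2}\big(\hat E_z\mathcal N_r\big)^{1/2}\le C\min\{1,(\ell/r)^{\eta/2}\}.$$

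By (17), $\nu_+$ contributes at most $Cr^\alpha$, and $\nu_-$ at most $Cr^\alpha\min\{1,(\epsilon/r)^{\eta/2}\}$. This proves the upper bound in (3) for all $r$.

Now include the factor $\mathbf 1_{|Y_3|>K}$ in $\Phi$. Since $1+|Y_3|\le1/\ell$,

$$\hat E_z[W^*\mathcal N_r;\ \bar Y>K]\le C\hat P_z(\bar Y>K)^{1/2}\le CK^{-\beta}\ell^{-\beta}.$$

Use this for $\nu_+$ and the previous bound for $\nu_-$. For $r\ge\epsilon$ we obtain

$$P(\ell\le r,\ |Y_3|>K)\le Cr^\alpha\big[K^{-\beta}+(\epsilon/r)^\beta\big]. \tag{18}$$

*Lower bound.* By monotonicity, assume $\epsilon/\delta\le r<\delta$. By (13), there is $\delta'<\delta$ such that $\hat P_z(z_T\in S_+)\le1/8$ whenever $\ell\le\delta'$. Start with $r<\ell\le\delta'$, and let $\tau$ be the first time when $\ell_n\le r$.

Equation (10) gives $\hat P_z(|A|<u)\le Cu^\eta$ in $S$. Summing over dyadic shells,

$$\hat P_z(\tau\le T,\ \ell_\tau<r/R)\le C\,\hat E_z\sum_{n<T}\mathbf 1_{\ell_n>r}\Big(\frac r{R\ell_n}\Big)^\eta\le CR^{-\eta}.$$

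Fix $R$ so that this is at most $1/8$. With tilted probability at least $5/8$, we then have $\tau\le T$, $W_\tau\ge1/2$ and $\ell_\tau\ge r/R$. By (12), $P_z(\tau\le T)\ge cr^\alpha$. This also holds trivially if $\ell\le r$.

From $S_+$, Lemma 1(c) brings $\ell$ below $\delta'$ within $n_0$ steps with probability at least some $p'>0$. Split according to the last visit to $S_+$ and use stationarity. With probability at least $p'/(2n_0)$, we have $z_0\in S_+$ and $\ell$ falls below $\delta'$ before the return to $S_+$. Such an excursion goes on to visit $\{\ell\le r\}$ with probability at least $cr^\alpha$. The last-visit decomposition for $S_+$ gives $P(\ell\le r)\ge cr^\alpha$. This completes (3), and (18) gives (4).

For (5), take $K=(4CN)^{1/\beta}$ and suppose $\epsilon\le r/(2K^2)$. By (4) and a union bound, given $\ell\le r/2K$, all $|Y_j|\le K$ for $j\le N$ with probability at least $1/2$. Then $\operatorname{diam}_N\le r$, and (3) gives both bounds. ∎

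### G. The limiting shape and the proof of Theorem 2

We adapt Goldie's implicit renewal method [19], comparing one true step with one linearized step. Theorem 1 makes the errors summable over scales.

*The linear problem.* Let $\bar E$ refer to the noiseless one-oscillator chain in which $y$, given $x$, has density

$$k(x,y)=w(y-x)\,|g'(y)|^{-\alpha}\,h_\alpha(g(y))/h_\alpha(x).$$

For $\varphi\in C_c^1(0,\infty)$ and real $\xi\ne0$, put

$$f(x,\xi)=\frac{|\xi|^\alpha\varphi(|\xi|)}{h_\alpha(x)},\qquad u(x,\xi)=\bar E_x\sum_{n\ge0}f(x^{(n)},\xi D_n).$$

We have $\bar E|D_n|^\eta\le C\chi(\alpha-\eta)^n$. As in Lemma 3(a), this gives

$$|u|+|\xi\,\partial_\xi u|\le C\min(1,|\xi|^\eta).$$

The equation

$$u(x,\xi)=f(x,\xi)+\int k(x,y)\,u(g(y),g'(y)\xi)\,dy \tag{19}$$

shows that $u$ is $\eta$-Hölder in $x$, uniformly in $\xi$. We claim that, uniformly in $x$,

$$u(x,\xi)\to u_\infty:=c_*\int_0^\infty\varphi(s)s^{\alpha-1}ds\qquad(|\xi|\to\infty), \tag{20}$$

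with $c_*>0$ independent of $\varphi$.

Since $k\ge p$ for some $p>0$, each $y_n$ can be drawn as a fresh uniform variable with probability $p$, independently of the past. These regeneration times cut the path into independent, identically distributed cycles of geometric length. The increment of $-\log|D_n|$ over a cycle is integrable, and its mean $\mathsf m$ is positive because $D_n\to0$ exponentially. Its law is nonlattice, because a cycle of length one gives an atomless increment.

Let $v(t)$ be the expected contribution to $u$ from a cycle begun at $\log|\xi|=t$. This function is continuous. It satisfies $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|v|<\infty$, because $f$ has compact support in $\log|\xi|$ and cycles have finite mean length.

For such a function, and a nonlattice random walk $\mathsf S_i$ with mean step $\mathsf m>0$, the key renewal theorem [20] gives $\sum_iEv(t-\mathsf S_i)\to\mathsf m^{-1}\int v$ as $t\to\infty$. The segment before the first regeneration contributes $o(1)$. Fubini's theorem gives the form of $u_\infty$, and equicontinuity gives uniformity in $x$. This proves (20).

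*Comparison with the true chain.* Fix $N$. Let $\Psi$ be a function of $Y=(Y_3,\dots,Y_N)$ that is either $1$ or in $C_c^1$. Define

$$F(z)=H(z)\,u(x,\xi_2/r)\,\Psi(Y),\qquad \bar z=\big(g(y),\,g'(y)\xi_2,\dots,g'(y)\xi_N\big).$$

The linearized step $z\mapsto\bar z$ leaves $Y$ unchanged. By (19), $E_zF(\bar z)=F(z)-r^{-\alpha}\varphi(\ell/r)\Psi(Y)$. Also $|F|\le Cr^{-\eta}\ell^{\eta-\alpha}$, which is integrable by (3). Stationarity therefore gives

$$r^{-\alpha}E[\varphi(\ell/r)\Psi(Y)]=E[F(z^+)-F(\bar z)]. \tag{21}$$

Put $\epsilon'=\sqrt{\epsilon r}$, fix a small $s_0>0$, and split the right side into three regions.

On $\{\ell\le\epsilon'\}$, (10) and (3) bound the contribution by

$$Cr^{-\eta}E[\ell^{\eta-\alpha};\ \ell\le\epsilon']\le C(\epsilon'/r)^\eta\to0 .$$

On $\{\epsilon'<\ell<s_0\}$, (9) and the choice of $\Psi$ give $|\Psi(Y^+)-\Psi(Y)|\le C\min(1,b)$. The two values of $u$ differ by at most $C\min(1,b)+C(\epsilon Z)^\eta$. With (10) and (11), this yields

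$$E_z|F(z^+)-F(\bar z)|\le C\ell^{-\alpha}\Big(e^\eta+\sum_j|\xi_j|^\eta\Big).$$

For $s>\epsilon'$, apply (18) with $K=s^{-1/2}$ to obtain

$$s^{-\alpha}E\big[|\xi_j|^\eta;\ \ell\le s\big]\le C\big[s^{\eta/2}+s^{\beta/2}+(\epsilon/s)^\beta\big].$$

Summing over dyadic $s$, this region contributes at most $Cs_0^{\beta/2}+o(1)$.

On $\{\ell\ge s_0\}$, $H(z^+)$ is uniformly integrable by Lemma 2. So is $H(\bar z)$, since $\alpha<1/M$. By Proposition 1 and (20), the contribution converges to $u_\infty\Gamma_{s_0}(\Psi)$, where

$$\Gamma_{s_0}(\Psi)=E_{\epsilon=0}\big[H(z^+)\Psi(Y^+)-H(z)\Psi(Y);\ \ell\ge s_0\big].$$

Every limit point of (21) is thus within $Cs_0^{\beta/2}$ of $u_\infty\Gamma_{s_0}(\Psi)$, for every small $s_0$. Hence $\Gamma(\Psi)=\lim_{s_0\to0}\Gamma_{s_0}(\Psi)$ exists, and

$$r^{-\alpha}E[\varphi(\ell/r)\Psi(Y)]\to c_*\Gamma(\Psi)\int_0^\infty\varphi(s)s^{\alpha-1}ds. \tag{22}$$

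*Conclusion.* The upper bound in (3) controls small values of $\ell/r$, so (22) extends to $\varphi=\mathbf 1_{(0,s]}$. Taking $\Psi=1$ gives $C_2=c_*\Gamma(1)/\alpha$, which is positive by (3). By (4), the conditional laws of $Y$ are tight. Equation (22) then gives their convergence, the law of $X$, and independence.

The limiting sequence $(Y_j^*)$ is exchangeable, so de Finetti's theorem provides the random measure. That measure is atomless, because

$$P\big(|Y_3-Y_4|\le s\ \big|\ \ell\le r\big)\le\frac{P(|x_3-x_4|\le sr)}{P(\ell\le r)}\le Cs^\alpha .$$

For $r<1/4$, the event $\operatorname{diam}_N\le r$ is the event $\ell\cdot\operatorname{diam}\{0,1,Y_3,\dots,Y_N\}\le r$. The formula for $C_N$ follows, and (5) gives its lower bound. ∎

### H. Mass moments and the proof of Theorem 3

(a) Conditional independence gives $Em_r=P(\ell\le r)$. By (18) it also gives

$$E[m_r(1-m_{Kr})]=P(\ell\le r,\ |\xi_3|>Kr)\le Cr^\alpha K^{-\beta}. \tag{23}$$

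Markov's inequality bounds $P(m_r\ge\vartheta)$ from above. For the lower bound, use

$$Em_{r/K}\le P(m_r\ge\vartheta)+(1-\vartheta)^{-1}E[m_{r/K}(1-m_r)],$$

and take a large fixed $K$ in (3) and (23). The conditional estimate now follows from (23).

(b) For $q<\alpha$, Hölder's inequality and Fatou's lemma give $(2r)^{-q}Em_r^q\to E\int\rho^{1+q}\in(0,\infty)$. For $q\ge\alpha$, choose an integer $N\ge q+1$. Since $m_r\le1$, for every $0<q'<\alpha$,

$$c_Nr^\alpha\le P(\operatorname{diam}_N\le r)\le Em_r^{N-1}\le Em_r^q\le Em_r^{q'}\le C_{q'}r^{q'} .$$

This proves the formula for the exponents.

Suppose finally that $E\int\rho^{1+\alpha}<\infty$, and let $\rho^*$ be the Hardy–Littlewood maximal function of $\rho$. Then $r^{-\alpha}m_r\le(2\rho^*(x_1))^\alpha$, which is integrable by the maximal inequality. Also $r^{-\alpha}m_r\to0$ almost surely, since $\alpha<1$. Dominated convergence contradicts (3). ∎

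## III. Example

Take $G(\phi)=(a/2\pi)\sin2\pi\phi$ with $a>1$. Then (A1) holds with $M=1$, and

$$\int_0^1\log|1+a\cos2\pi\phi|\,d\phi=\log(a/2).$$

For Poisson impulses, $w_\pm\to1$ as $\omega\tau_P\to\infty$. The theorems therefore apply for every $a>2$ when the impulses are sufficiently rare. By (2), $\alpha$ then tends to the positive root of

$$\int_0^1|1+a\cos2\pi\phi|^{-\alpha}\,d\phi=1 .$$

This is the equation obtained for a pair in Ref. [8]. By Theorem 2 it gives the exponent for every population size.

## IV. Comparison with pair theories and random flows

The pair density of Ref. [6] is $U_\epsilon(\xi)=E\int\rho(x)\rho(x+\xi)\,dx$. For $\epsilon>0$, the Cauchy–Schwarz inequality shows that its global maximum is at zero. Its height satisfies

$$U_\epsilon(0)\asymp\epsilon^{\alpha-1}\qquad(\epsilon\to0).$$

The lower bound follows from (3) at $r=C\epsilon$. For the upper bound, $U_\epsilon(0)$ is the mean of the noise density evaluated at $\Delta(y,\xi_2)$, and $P(|\Delta|\le k\epsilon)\le CP(\ell\le(k+1)\epsilon)\le C(k\epsilon)^\alpha$ for $k\ge1$. Together with Proposition 1, this accounts for the observation in Ref. [6] that the distribution converges as the noise is reduced while its tip keeps growing.

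Theorem 3(b) proves, for these folding maps, the type of saturation predicted for compressible flows in Ref. [12]. Saturation alone would allow a cluster holding only part of the population. Theorems 1 and 2 exclude this at leading order.

A positive Lyapunov exponent alone does not imply collapse. For $g(x)=2x$, which violates (A1), independent uniform phases remain independent and uniform, and $P(\operatorname{diam}_N\le r)\asymp r^{N-1}$. Folds force $\alpha<1$, and Lemma 2 shows that sustained contraction then outweighs accidental crossings.

## V. Summary

Under (A1)–(A3), we have shown that a close approach of two oscillators, at a small scale well above the noise level, is a collapse of the whole population. One exponent computed from the PRC and the impulse statistics governs every population size. The collapsed population has a limiting shape that is independent of the distance between the observed pair. In this sense the remark of Arai and Nakao holds in the desynchronized regime: two oscillators are enough to detect when all of them are together.

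The results concern the phase-reduced map with one impulse strength. They do not cover the unreduced differential equations or the case $\Lambda\le0$, and they do not give the limiting shape or the exact decay of $C_N$ in closed form.
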